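# Learnable Shift as a Preconditioner: Sharp Interlacing for Graph Neural Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean subtraction is known to precondition a single layer of a Graph Neural Network (GNN): the singular values of the shifted aggregation matrix interlace those of the original. GraphNorm, however, subtracts a learned fraction of the mean in every layer. We study the resulting product of $K$ layers, for which low-rank perturbation bounds lose $K$ positions in the spectrum. First, we prove that exact interlacing holds at every depth, for arbitrary shifts in $[0,1]$, whenever the layers use nonnegative monotone filters of one symmetric matrix. Every singular value is also monotone in every shift. For an arbitrary symmetric aggregation, including those of GCN and GIN, a shared shift loses at most two positions. Second, we show that these results are sharp. Up to sign, monotone filters are the only invertible symmetric families that interlace for every centering direction. For GCN and GIN with layer-dependent shifts, the displacement can be linear in $K$.

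## 1 Introduction

Graph Neural Networks such as GCN (Kipf & Welling, 2017) and GIN (Xu et al., 2019) are commonly trained with a normalization step after each aggregation. Cai et al. (2021) gave a spectral explanation of its benefit. Let $Q$ be the aggregation matrix and let $N$ subtract the mean over nodes. Their main theorem (Theorem 3.1 there) says that the singular values of $QN$ interlace those of $Q$, with equality only if a right singular vector of $Q$ is orthogonal to the all-ones vector.

That theorem covers one layer and full mean subtraction. Their method, GraphNorm, has many layers, each with learnable shifts. Cai et al. suggest that the gain may grow with depth, and they leave open both the spectrum under a learnable shift and the analysis of deep networks. Their theorem cannot simply be iterated, because shift and aggregation do not commute: $K$ shifts can perturb the propagation matrix by rank $K$. We therefore ask: *Does the shift still precondition a GNN when it is learned and applied in every layer?*

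First, we prove that interlacing survives at every depth for a broad class of aggregations, even when both the filter and the shift change from layer to layer. The theorem of Cai et al., including its equality condition, is the one-layer, full-shift case. We then treat arbitrary symmetric aggregations, and deduce a gain in effective condition number that is exponential in depth.

Second, we prove a converse and construct graphs on which the bounds cannot be improved. In the table, $\lambda_i$ and $\mu_i$ are the $i$-th largest singular values of the $K$-layer propagation matrix without and with shifts.

| Aggregations | Shifts in $[0,1]$ | Result |
|---|---|---|
| Nonnegative monotone filters | Arbitrary | $\lambda_{i+1}\le\mu_i\le\lambda_i$ (Theorem 3.1; converse in Theorem 4.1) |
| Any one symmetric matrix | Shared | $\lambda_{i+2}\le\mu_i\le\lambda_i$ (Theorem 3.2; sharp by Proposition 4.1) |
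| GCN or GIN | Arbitrary | Worst-case displacement $\Theta(K)$ (Theorem 4.2) |

### 1.1 Related Work

Interlacing under a single centering step also appears in Honeine (2014) and Kim & You (2023). Kose & Shen (2022) extend the theorem of Cai et al. to group-wise centering, still for one layer.

Several works study repeated centering. Yang et al. (2020) relate it to the Fiedler vector. Scholkemper et al. (2025) show that linearized GNNs with normalization converge to a leading eigenspace of the centered operator, and identify which eigenvectors a partial shift changes. Wang et al. (2024) and Chen et al. (2026) analyze powers of a symmetric rank-one corrected operator on stochastic block models. Our bounds are deterministic, hold at finite depth, and locate every singular value of a nonsymmetric product.

In matrix analysis, the closest result we know is due to Bourin (2003); see also Bourin (2006, Theorem 1.5). For a monotone pair $X,Y\succeq0$ and an orthogonal projection $E$, he proves $\sigma_i(XEY)\le\sigma_i(XYE)$. This gives our upper bound for two layers with full shifts, and our monotone families extend his monotone pairs. Hillar et al. (2005) use Perron's theorem to find a positive eigenvalue of a word in two positive definite matrices, one of which has an eigenvalue of multiplicity $n-1$.

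Classical tools offer other routes to two special cases. If all layers use one positive semidefinite matrix, tridiagonalization makes the product totally nonnegative, so oscillation theory applies (Gantmacher & Krein, 2002). If the shift is also shared, the inequality of Furuta (1987) applies. We use neither. Our proof builds a periodic version of the secular equation for rank-one updates (Golub, 1973) from the stationary distribution of a Markov chain on the layers.

## 2 Preliminaries

Consider an undirected graph with $n\ge2$ nodes and adjacency matrix $A$. We write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for singular values, with $\sigma_i=0$ for $i>n$. This reverses the order used by Cai et al. The norm $\|\cdot\|$ is the spectral norm.

**Graph Neural Networks.** Layer $k$ multiplies the feature matrix on the right by an aggregation matrix $Q_k$. GCN uses $Q_{\rm GCN}=\hat D^{-1/2}(A+I)\hat D^{-1/2}$, where $\hat D=\mathrm{diag}(\hat d_i)$ holds the row sums of $A+I$. GIN uses $Q_{\rm GIN}=A+(1+\xi)I$.

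**Normalization.** Let $u=\mathbf 1/\sqrt n$. Subtracting a fraction $\alpha$ of the mean is multiplication by
$$N_\alpha=I-\alpha uu^\top,\qquad N:=N_1 .$$
The general statements of Section 3 hold for any unit vector $u$. With identity activations and no bias, a GraphNorm layer with shift $\alpha_k$ is
$$H^{(k)}=S^{(k)}W^{(k)}H^{(k-1)}Q_kN_{\alpha_k},$$
where $W^{(k)}$ is the weight matrix and $S^{(k)}$ is the data-dependent diagonal scaling. Both act on the left. The operators acting on the nodes, without and with shifts, are therefore
$$P=Q_1Q_2\cdots Q_K,\qquad M=Q_1N_{\alpha_1}Q_2N_{\alpha_2}\cdots Q_KN_{\alpha_K}.$$
Throughout, $\lambda_i=\sigma_i(P)$ and $\mu_i=\sigma_i(M)$. If each channel has its own shift, the output is a sum over paths through the channels, and each path carries an operator of the form $M$.

Telescoping gives $\mathrm{rank}(M-P)\le K$, so Weyl's inequalities yield the baseline
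$$\lambda_{i+K}\le\mu_i,\qquad \mu_{i+K}\le\lambda_i. \tag{1}$$

## 3 Understanding the Learnable Shift in Deep GNNs

In this section we remove the dependence on depth from (1), first for monotone filters and then for general symmetric aggregations. We then quantify the gain.

### 3.1 Learnable Shift as a Preconditioner at Every Depth

**Definition 3.1.** Matrices $Q_1,\dots,Q_K$ form a *monotone family* if there is an orthonormal basis $e_1,\dots,e_n$ such that, for every $k$,
$$Q_ke_j=f_k(j)e_j,\qquad f_k(1)\ge f_k(2)\ge\dots\ge f_k(n)\ge0 .$$

Any nonnegative nondecreasing functions of one symmetric matrix form such a family. Different layers may, for example, use the lazy convolution $I+Q_{\rm GCN}$, heat kernels $e^{tQ_{\rm GCN}}$ with $t\ge0$, and PageRank filters $(I-tQ_{\rm GCN})^{-1}$ with $0\le t<1$. GIN with layer-dependent $\xi$ qualifies whenever its aggregation matrices are positive semidefinite.

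**Theorem 3.1 (Interlacing at Every Depth).** *Let $Q_1,\dots,Q_K$ be a monotone family and let $\alpha_1,\dots,\alpha_K\in[0,1]$.*

*(a) The singular values interlace:*
$$\lambda_1\ge\mu_1\ge\lambda_2\ge\mu_2\ge\dots\ge\mu_{n-1}\ge\lambda_n\ge\mu_n. \tag{2}$$

*(b) Each $\mu_i$ is nonincreasing in each $\alpha_k$.*

*(c) Suppose some $\alpha_k>0$. If $\mu_i=\lambda_j$ for some $i\le n-1$ and $j\le n$, then $P$ has a right singular vector for $\lambda_j$ that is orthogonal to $u$.*

The proof is in Appendix A.1.

For $K=1$ the hypothesis is no restriction. Any square matrix $Q$ can be replaced by $(Q^\top Q)^{1/2}$ without changing $\lambda_i$, $\mu_i$ or the right singular vectors. Taking $\alpha_1=1$ then recovers the theorem of Cai et al.

Each inequality in (2) is attained at every depth. With all $\alpha_k=1$ and $i<n$, the case $u=e_1$ gives $\mu_i=\lambda_{i+1}$, and the case $u=e_n$ gives $\mu_i=\lambda_i$. With all $\alpha_k=0$ we have $\mu_n=\lambda_n$.

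### 3.2 Negative Eigenvalues Cost One More Position

The matrices $Q_{\rm GCN}$ and $Q_{\rm GIN}$ can have negative eigenvalues. The two-layer block $QN_\alpha Q$ is nevertheless positive semidefinite, which lets us cover every graph.

**Theorem 3.2 (Arbitrary Symmetric Aggregation).** *Let $Q_1=\dots=Q_K=Q$ be symmetric and let all $\alpha_k\in[0,1]$. Suppose either that all shifts equal $\alpha$, or that $K$ is even and $\alpha_1=\alpha_3=\dots=\alpha_{K-1}=\alpha$. Put $s_i=\sigma_i(QN_\alpha^{1/2})$. Then, for every $i$,*
$$\lambda_{i+2}\le s_{i+1}^K\le\mu_i\le s_i^K\le\lambda_i .$$

The proof is in Appendix A.2. In the second case, the shifts of the even layers are unrestricted in $[0,1]$.

### 3.3 Depth Multiplies the Gain

Bounding $\mu_1$ layer by layer is easy. The difficulty is that the bottom of the spectrum might shrink faster. Our theorems rule this out for all but one or two singular values.

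**Corollary 3.1 (Exponential Gain).** *Let the $Q_k$ be invertible.*

*(a) Set $d=1$ under the hypotheses of Theorem 3.1, and $d=2$ under those of Theorem 3.2. Let $e_1$ be a common leading unit singular vector of the $Q_k$. Put $c=(u^\top e_1)^2$ and $\tau_k=\sigma_2(Q_k)/\sigma_1(Q_k)$. Then*
$$\frac{\mu_1}{\mu_{n-d}}\le\frac{\lambda_1}{\lambda_n}\prod_{k=1}^K\eta_k,\qquad \eta_k=\sqrt{1-\alpha_k(2-\alpha_k)\,c\,(1-\tau_k^2)},$$
*provided $n>d$.*

*(b) Suppose $Q_k=Q\succ0$ and $\alpha_k\in[a,b]\subseteq[0,1]$ for all $k$. Let $\nu_i(\alpha)$ be the $i$-th largest eigenvalue of $Q^{1/2}N_\alpha Q^{1/2}$, and let $\kappa=\sigma_1(Q)/\sigma_n(Q)$. Then*
$$\kappa^{-1/2}\nu_i(b)^K\le\mu_i\le\kappa^{1/2}\nu_i(a)^K .$$

The proof is in Appendix A.3. For $Q_{\rm GCN}$ or $I+Q_{\rm GCN}$ on a connected graph, the Perron–Frobenius theorem gives
$$\tau_k<1,\qquad c=\frac{\big(\sum_i\hat d_i^{1/2}\big)^2}{n\sum_i\hat d_i}>0 .$$
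The gain in (a) is then exponential in $K$ whenever the shifts stay bounded away from zero.

For a training interpretation, take the linear model of Cai et al. with one-hot node features and depth $K$. It predicts $\mathbf w^\top T\mathbf p$, where $T\in\{P,M\}$ and the readout vector satisfies $\mathbb E\,\mathbf p\mathbf p^\top=I$. The population loss $\frac12\mathbb E(\mathbf w^\top T\mathbf p-y)^2$ has Hessian $TT^\top$. Gradient descent from zero with step $\|T\|^{-2}$ approaches the model's minimum-norm minimizer at rate $1-\kappa_T^{-2}$, where $\kappa_T$ is the ratio of the extreme positive singular values of $T$. For an invertible monotone family with some $\alpha_k=1$, we have $\kappa_M=\mu_1/\mu_{n-1}$. The iteration bound $\kappa_T^2\log(1/\epsilon)$ is therefore multiplied by at most $\prod_k\eta_k^2$.

## 4 Limits of Preconditioning by Shift

We now show that the hypotheses above are needed. First, Theorem 3.1(a) has a converse when the centering direction is allowed to vary.

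**Theorem 4.1 (Monotone Families Are the Exact Class).** *Let $\mathcal Q$ be a finite set of invertible symmetric $n\times n$ matrices. The following are equivalent.*

*(i) Inequality (2) holds for every $K$, all $Q_k\in\mathcal Q$, all $\alpha_k\in[0,1]$ and every unit vector $u$.*

*(ii) After some members are multiplied by $-1$, $\mathcal Q$ is a monotone family.*

The proof is in Appendix A.4. Next, the extra position in Theorem 3.2 and the range of the shift are both optimal.

**Proposition 4.1.** *Let $u=\mathbf 1/\sqrt n$.*

*(a) For GIN with $\xi=1/3$ on the three-node path, with full shifts and $K\ge2$, we have $\mu_2=0<\lambda_3$.*

*(b) For each $\alpha\notin[0,1]$ there is a $2\times2$ matrix $Q\succ0$ such that $M=(QN_\alpha)^2$ has $\mu_i>\lambda_i$ for some $i$.*

The proof is in Appendix A.5. Finally, Theorem 3.1 allows free shifts and Theorem 3.2 allows negative eigenvalues, but no depth-independent bound allows both.

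**Theorem 4.2 (Displacement Linear in Depth).** *Fix an integer $m\ge2$, a number $C>1$, and either GCN or GIN with a given $\xi$. Let $K=4m$, and let the shifts repeat the pattern $(1,0,0,1)$. There is a simple connected graph on which*
$$\mu_m>C\lambda_2\qquad\text{and}\qquad\mu_{m+1}<\lambda_{2m+1}/C. \tag{3}$$

The proof is in Appendix A.6. Thus the loss of $K$ positions in (1) is of the right order in both directions, even if any constant multiplicative error is allowed.

## 5 Conclusion and Future Work

For monotone filters, learnable shifts in any number of layers obey the same interlacing as one shift in one layer. For a general symmetric aggregation, a shared shift costs one further position, while free shifts can cost a number of positions linear in depth.

These results concern the operator acting on the nodes of a linearized network. They do not give convergence rates for nonlinear GNNs. With channel-wise shifts, they control each channel path but not the sum over paths. Both extensions remain open.

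## A Proofs

### A.1 Proof of Theorem 3.1

We begin with two scalar recurrences. Sequences indexed by $\ell$ have period $L$ and are identified with vectors in $\mathbb R^L$. A matrix is *stochastic* if its entries are nonnegative and each column sums to one. Such a matrix does not increase the $\ell^1$ norm.

**Lemma A.1 (Periodic Recurrences).**

*(i) Let $q_\ell\ge0$ be either all at most $1$ or all at least $1$, and not all equal to $1$. For each $v\in\mathbb R^L$, the recurrence*
$$x_{\ell+1}=q_\ell(x_\ell-v_\ell) \tag{4}$$
*has a unique periodic solution. The matrix defined by $(R_qv)_\ell=x_{\ell+1}-x_\ell+v_\ell$ is stochastic. If all $v_\ell$ and $q_\ell$ are positive, then $x_\ell$ and $x_\ell-v_\ell$ are both negative in the first case and both positive in the second.*

*(ii) Let $a_\ell\in[0,1]$ be not all zero. For each $g\in\mathbb R^L$, the recurrence*
$$y_{\ell+1}=(1-a_\ell)y_\ell+g_\ell \tag{5}$$
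*has a unique periodic solution. The matrix defined by $(R_0g)_\ell=a_\ell y_\ell$ is stochastic. Its entries are positive if all $a_\ell\in(0,1)$.*

*Proof.* Over one period, each recurrence is an affine map with slope different from $1$. This gives existence and uniqueness.

In the two cases of (i), the solutions are the convergent series
$$x_\ell=-\sum_{s\ge1}q_{\ell-1}\cdots q_{\ell-s}\,v_{\ell-s},\qquad x_\ell=v_\ell+\sum_{s\ge1}\frac{v_{\ell+s}}{q_\ell\cdots q_{\ell+s-1}}, \tag{6}$$
respectively. These give the stated signs. Since $(R_qv)_\ell=(q_\ell-1)(x_\ell-v_\ell)$, they also show that $v\ge0$ implies $R_qv\ge0$. Telescoping gives $\sum_\ell(R_qv)_\ell=\sum_\ell v_\ell$.

In (ii), the solution is
$$y_\ell=\sum_{s\ge1}g_{\ell-s}\prod_{t=1}^{s-1}(1-a_{\ell-t}),$$
which gives the sign claims. Summing (5) over a period gives $\sum_\ell a_\ell y_\ell=\sum_\ell g_\ell$. ∎

The main step concerns the eigenvalues of products that need not be symmetric.

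**Lemma A.2 (Eigenvalues of Words).** *Let $F_1,\dots,F_L$ be a monotone family with $F_\ell e_j=f_\ell(j)e_j$. Let $u=\sum_ju_je_j$ be a unit vector and let $a_\ell\in[0,1]$. Put*
$$\Omega=F_LN_{a_L}\cdots F_1N_{a_1},\qquad\Lambda_j=\prod_\ell f_\ell(j),\qquad\Lambda_{n+1}=0 .$$

*(a) The eigenvalues of $\Omega$ are real. In decreasing order they satisfy $\Lambda_{i+1}\le\rho_i\le\Lambda_i$.*

*(b) Each $\rho_i$ is nonincreasing in each $a_\ell$.*

*(c) Suppose some $a_\ell>0$. If $\Lambda_p>0$, $u_p\ne0$, and $\Lambda_j\ne\Lambda_p$ for all $j\ne p$, then $\Lambda_p$ is not an eigenvalue of $\Omega$.*

*Proof.* Write $w_j=u_j^2$, so that $\sum_jw_j=1$, and set $f_\ell(n+1)=0$. Call the data *generic* if $f_\ell(1)>\dots>f_\ell(n)>0$ for all $\ell$, all $w_j>0$, and all $a_\ell\in(0,1)$. Generic data are dense, and the multiset of eigenvalues is continuous in the matrix. It therefore suffices to prove (a) and (b) for generic data.

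**Step 1: a secular function.** Fix $i\in\{1,\dots,n\}$. For $\theta\in(0,1)$ put
$$r_\ell=(1-\theta)f_\ell(i)+\theta f_\ell(i+1),\qquad q_{j,\ell}=f_\ell(j)/r_\ell .$$
Then $q_{j,\ell}>1$ for $j\le i$, and $0<q_{j,\ell}<1$ for $j>i$. Let $R_j$ be the matrix of Lemma A.1(i) for the sequence $(q_{j,\ell})_\ell$.

The matrix $R_0\sum_jw_jR_j$ is stochastic with positive entries. By Perron's theorem it fixes a unique probability vector $v$, and $v$ is positive. Uniqueness and compactness make $v$ continuous in $\theta$.

Let $(x_{j,\ell})_\ell$ solve (4) with coefficients $q_{j,\ell}$ and this $v$. Put $g=\sum_jw_jR_jv$, and let $y$ solve (5). The equation $R_0g=v$ says that $a_\ell y_\ell=v_\ell$. Hence
$$y_{\ell+1}-y_\ell=g_\ell-v_\ell=\sum_jw_j(x_{j,\ell+1}-x_{j,\ell}).$$
It follows that
$$\Phi(\theta):=\sum_jw_jx_{j,\ell}-y_\ell$$
does not depend on $\ell$. It is continuous on $(0,1)$.

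**Step 2: $\Phi$ has a zero.** The numbers $y_\ell=v_\ell/a_\ell$ are bounded uniformly in $\theta$. Let $\Pi_j=\prod_\ell q_{j,\ell}$. Any $L$ consecutive entries of $v$ sum to one, so grouping the terms of (6) by periods gives
$$x_{j,\ell}\ge\sum_{t\ge1}\Pi_j^{-t}\quad(j\le i),\qquad -x_{j,\ell}\ge\sum_{t\ge1}\Pi_j^{t}\quad(j>i).$$

As $\theta\to0$ we have $\Pi_i\downarrow1$, so $x_{i,\ell}\to+\infty$. For $j\ne i$, the $q_{j,\ell}$ stay away from $1$, so $x_{j,\ell}$ stays bounded by (6). Thus $\Phi\to+\infty$.

Now let $\theta\to1$. If $i<n$, then $\Pi_{i+1}\uparrow1$, and the same argument gives $\Phi\to-\infty$. If $i=n$, then all $q_{j,\ell}\to\infty$, so $x_{j,\ell}-v_\ell\to0$ by (6). Summing the definition of $\Phi$ over $\ell$ then gives
$$L\Phi=1-\sum_\ell \frac{v_\ell}{a_\ell}+o(1)\le1-\frac1{\max_\ell a_\ell}+o(1),$$
which is eventually negative. In both cases $\Phi$ has a zero in $(0,1)$.

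**Step 3: a zero gives an eigenvector.** At such a zero, put $z_\ell=\sum_ju_jx_{j,\ell}e_j$. Then $u^\top z_\ell=y_\ell>0$, and
$$N_{a_\ell}z_\ell=z_\ell-v_\ell u=\sum_ju_j(x_{j,\ell}-v_\ell)e_j. \tag{7}$$
By (4), $F_\ell N_{a_\ell}z_\ell=r_\ell z_{\ell+1}$. So $z_1$ is an eigenvector of $\Omega$ with eigenvalue $\prod_\ell r_\ell\in(\Lambda_{i+1},\Lambda_i)$.

These $n$ intervals are disjoint. We have therefore found every eigenvalue, and each is simple. This proves (a).

**Step 4: monotonicity.** Cyclic rotation of the factors preserves the spectrum, so it suffices to vary $a=a_1$. Write $\Omega=GN_a$. The matrix
$$\Omega'=G^\top N_a=F_1N_{a_2}F_2\cdots N_{a_L}F_LN_a$$
is also a generic word. It has the same spectrum as $N_aG^\top=\Omega^\top$.

Let $z$ and $z'$ be the eigenvectors of $\Omega$ and $\Omega'$ for $\rho_i$ constructed in Step 3. We have $(N_az')^\top G=\rho_iz'^\top$, so $N_az'$ is a left eigenvector of $\Omega$. The derivative formula for a simple eigenvalue gives
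$$\frac{\partial\rho_i}{\partial a}=-\frac{(N_az')^\top Guu^\top z}{z'^\top N_az}=-\rho_i\,\frac{(u^\top z')(u^\top z)}{z'^\top N_az}.$$
Both $u^\top z$ and $u^\top z'$ are positive. By (7), the denominator equals $\sum_jw_jx'_{j,1}(x_{j,1}-v_1)$, where primes refer to $\Omega'$. By Lemma A.1(i), the last two factors of each term are both positive for $j\le i$ and both negative for $j>i$. The derivative is therefore negative, which proves (b).

**Step 5: equality.** We no longer assume genericity. Under the hypotheses of (c), suppose $\Omega z_1=\Lambda_pz_1$. Define periodic sequences by
$$z_{\ell+1}=f_\ell(p)^{-1}F_\ell N_{a_\ell}z_\ell,\qquad y_\ell=u^\top z_\ell,\qquad v_\ell=a_\ell y_\ell .$$
With $q_{j,\ell}=f_\ell(j)/f_\ell(p)$, the coordinates satisfy
$$e_j^\top z_{\ell+1}=q_{j,\ell}\,(e_j^\top z_\ell-u_jv_\ell).$$

For $j\ne p$, Lemma A.1(i) applies, because the family is monotone and $\Lambda_j\ne\Lambda_p$. By uniqueness, $e_j^\top z_\ell=u_jx_{j,\ell}$, where $x_j$ solves (4). For $j=p$, the coordinate changes by $-u_pv_\ell$ at step $\ell$. Multiplying the coordinate increments by $u_j$ and summing gives
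$$y_{\ell+1}-y_\ell=g_\ell-v_\ell,\qquad g=\sum_{j\ne p}w_jR_jv .$$

This is (5), so $v=R_0g$ and $\|v\|_1\le(1-w_p)\|v\|_1$. Since $w_p>0$, we get $v=0$. Uniqueness now gives $x_j=0$ for $j\ne p$, and $y=0$. Finally $u_p\,e_p^\top z_1=y_1=0$, so $z_1=0$. This proves (c). ∎

*Proof of Theorem 3.1.* Since $N_\alpha^2=N_{2\alpha-\alpha^2}$ and $N_0=I$,
$$MM^\top=Q_1N_{\alpha_1}\cdots Q_K\,N_{2\alpha_K-\alpha_K^2}\,Q_KN_{\alpha_{K-1}}\cdots N_{\alpha_1}Q_1N_0 .$$
This is a word as in Lemma A.2, with $L=2K$, $\Lambda_j=\lambda_j^2$ and $\rho_i=\mu_i^2$. Its shifts lie in $[0,1]$ and are nondecreasing functions of the $\alpha_k$. Parts (a) and (b) follow.

For (c), suppose no right singular vector for $\lambda_j$ is orthogonal to $u$. Then $\lambda_j$ is simple and $u_j\ne0$. If $\lambda_j>0$, Lemma A.2(c) shows that no $\mu_i$ equals $\lambda_j$.

If $\lambda_j=0$, simplicity forces $j=n$ and $\lambda_{n-1}>0$. The kernel of each $Q_k$ then lies in the span of $e_n$, which meets $u^\perp$ only at zero. Each $NQ_kN$ is thus positive definite on $u^\perp$. When all shifts equal $1$, the matrix $NM=\prod_kNQ_kN$ has rank $n-1$, so $\mu_{n-1}>0$. By (b), $\mu_{n-1}>0=\lambda_j$ for all shifts. ∎

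### A.2 Proof of Theorem 3.2

The matrix $F=QN_\alpha Q$ is positive semidefinite with eigenvalues $s_i^2$. Since $N_\alpha^{1/2}=N_{1-\sqrt{1-\alpha}}$, the one-layer case of Theorem 3.1 gives $\sigma_{i+1}(Q)\le s_i\le\sigma_i(Q)$. As $\lambda_i=\sigma_i(Q)^K$, the two outer inequalities follow.

If $K$ is even and the odd shifts equal $\alpha$, then
$$M=FN_{\alpha_2}FN_{\alpha_4}\cdots FN_{\alpha_K}.$$
Theorem 3.1, applied to $K/2$ copies of $F$, gives $s_{i+1}^K\le\mu_i\le s_i^K$.

If all shifts equal $\alpha$, write $M=\Gamma N_\alpha$, where $\Gamma=Q(N_\alpha Q)^{K-1}$ is symmetric. Put
$$Z=\Gamma N_\alpha\Gamma=F(N_\alpha F)^{K-1}.$$
From $N_\alpha^2\preceq N_\alpha\preceq I$ we obtain
$$MM^\top\preceq Z,\qquad M^\top M\succeq N_\alpha ZN_\alpha .$$
The last matrix has the same eigenvalues as $ZN_\alpha^2$. Both $Z$ and $ZN_\alpha^2$ are words as in Lemma A.2 with $\Lambda_j=s_j^{2K}$. Hence $s_{i+1}^{2K}\le\mu_i^2\le s_i^{2K}$. ∎

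### A.3 Proof of Corollary 3.1

(a) We have
$$Q_k^2\preceq\|Q_k\|^2\big(\tau_k^2I+(1-\tau_k^2)e_1e_1^\top\big),\qquad\|N_\alpha e_1\|^2=1-\alpha(2-\alpha)c .$$
Multiplying the first inequality on both sides by $N_{\alpha_k}$ and taking norms gives $\|Q_kN_{\alpha_k}\|\le\eta_k\|Q_k\|$. In both settings $\lambda_1=\prod_k\|Q_k\|$, so $\mu_1\le\lambda_1\prod_k\eta_k$. The relevant theorem gives $\mu_{n-d}\ge\lambda_n$.

(b) By Theorem 3.1(b),
$$\sigma_i\big((QN_b)^K\big)\le\mu_i\le\sigma_i\big((QN_a)^K\big).$$
Moreover, $(QN_\alpha)^K=Q^{1/2}(Q^{1/2}N_\alpha Q^{1/2})^KQ^{-1/2}$. This similarity changes each singular value by a factor of at most $\kappa^{1/2}$. ∎

### A.4 Proof of Theorem 4.1

Signs do not affect singular values, so (ii) implies (i) by Theorem 3.1. Assume (i).

**Each member is definite.** If $Q\in\mathcal Q$ has eigenvalues of both signs, choose a unit vector $u$ with $u^\top Q^{-1}u=0$. Then $(QN)^2$ annihilates the two orthogonal nonzero vectors $u$ and $Q^{-1}u$. Hence $\mu_{n-1}=0<\lambda_n$, contradicting (2). After changing signs, all members are positive definite.

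**The members commute.** Let $X,Y\in\mathcal Q$ and let $s,t\ge1$ be integers. By (2), the Frobenius norms satisfy $\|X^tNY^s\|_F^2\le\|X^tY^s\|_F^2$. Expanding gives, for every unit vector $u$,
$$0\le(u^\top X^{2t}u)(u^\top Y^{2s}u)\le2\,u^\top X^{2t}Y^{2s}u. \tag{8}$$
Thus $X^{2t}Y^2+Y^2X^{2t}\succeq0$. In an orthonormal eigenbasis of $X$, with eigenvalues $x_j$, its $2\times2$ principal minors give
$$|(Y^2)_{ij}|\,(x_i^{2t}+x_j^{2t})\le2x_i^tx_j^t\sqrt{(Y^2)_{ii}(Y^2)_{jj}} .$$
Letting $t\to\infty$ shows that $(Y^2)_{ij}=0$ whenever $x_i\ne x_j$. So $X$ commutes with $Y^2$, and hence with its positive square root $Y$.

**The members are ordered alike.** Take a common orthonormal eigenbasis $(e_j)$. Suppose the eigenvalues of $X$ and $Y$ satisfy $x_i>x_j$ and $y_i<y_j$. With $u=(e_i+e_j)/\sqrt2$ and $s=t$, inequality (8) implies
$$\tfrac14(x_iy_j)^{2t}\le(x_iy_i)^{2t}+(x_jy_j)^{2t},$$
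which is false for large $t$. So no two members order a pair of indices oppositely. Sorting the basis by the eigenvalues of the sum of all members then sorts every member. ∎

### A.5 Proof of Proposition 4.1

(a) The matrix $Q=A+\frac43I$ has eigenvalues $\frac43$ and $\frac43\pm\sqrt2$, so $\lambda_3>0$. For $x=(1,-2,1)^\top$ we have $Nx=x$ and $Qx=-\frac23\mathbf 1$. Thus $(QN)^K$ annihilates both $\mathbf 1$ and $x$ when $K\ge2$.

(b) If $\alpha<0$, take $Q=I$. Then $\mu_1=(1-\alpha)^2>1=\lambda_1$.

If $\alpha>1$, choose $\delta>0$ so small that $\delta<(1+\delta)/\alpha<1$. Let $Q$ have eigenvalues $1$ and $\delta$, and rotate its eigenvectors so that $u^\top Qu=(1+\delta)/\alpha$. Then $QN_\alpha$ has trace zero and determinant $(1-\alpha)\delta$. By Cayley–Hamilton, $M=(\alpha-1)\delta I$. Since $\delta<\alpha-1$, we get $\mu_2>\delta^2=\lambda_2$. ∎

### A.6 Proof of Theorem 4.2

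Here $M=(QNQ^3N)^m$. We construct a matrix with the required spectrum, obtain it as a limit of shifted products, and then realize such a product on a graph.

**Step 1: a model matrix.** Let $\Delta=\mathrm{diag}(1,\dots,m)$. For $\beta>0$ put
$$B=\begin{pmatrix}0&\Delta\\ \Delta&0\end{pmatrix},\qquad b=\begin{pmatrix}\mathbf 1_m\\0\end{pmatrix},\qquad T=B(B^3+\beta bb^\top)=\begin{pmatrix}\Delta^4&0\\ \beta\Delta\mathbf 1\mathbf 1^\top&\Delta^4\end{pmatrix}.$$
The lower left block of $T^m$ is $\beta Z$, where
$$Z=\Delta\sum_{k=0}^{m-1}\Delta^{4k}\mathbf 1\mathbf 1^\top\Delta^{4(m-1-k)}=\Delta VJV^\top .$$
Here $V=[\mathbf 1,\Delta^4\mathbf 1,\dots,\Delta^{4(m-1)}\mathbf 1]$ is an invertible Vandermonde matrix and $J$ is the reversal permutation. So $Z$ is invertible.

The lower left block of $T^{-m}$ is $-\beta\Delta^{-4m}Z\Delta^{-4m}$. The singular values of a matrix dominate those of its submatrices, so both $\sigma_m(T^m)$ and $\sigma_m(T^{-m})=1/\sigma_{m+1}(T^m)$ tend to infinity with $\beta$. Fix $\beta$ such that
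$$\sigma_m(T^m)>Cm^K,\qquad\sigma_{m+1}(T^m)<1/C. \tag{9}$$

**Step 2: a shifted product.** Work in dimension $d=2m+1$, with first basis vector $e_0$. For $h>m$ put
$$\tilde Q=h\oplus B,\qquad\epsilon=\sqrt{\beta/h^3},\qquad u=\frac{(1,\epsilon b)}{\sqrt{1+m\epsilon^2}} .$$
As $h\to\infty$, we have $N\to0\oplus I$, $Ne_0=-\epsilon(0,b)+O(\epsilon^2)$ and $h\epsilon\to0$. Hence
$$\tilde QN=he_0(Ne_0)^\top+(0\oplus B)N\;\longrightarrow\;0\oplus B,$$
$$N\tilde Q^3N=h^3(Ne_0)(Ne_0)^\top+N(0\oplus B^3)N\;\longrightarrow\;0\oplus(B^3+\beta bb^\top).$$
Since $N^2=N$, it follows that $(\tilde QN\tilde Q^3N)^m\to0\oplus T^m$. The unshifted product has $\lambda_2=m^K$ and $\lambda_{2m+1}=1$. By (9), the inequalities (3) hold for large $h$.

We also have $\tilde Q/h-uu^\top\to0$. Fix a large $h$, and conjugate $\tilde Q/h$ by an orthogonal matrix taking $u$ to $\mathbf 1/\sqrt d$. The resulting symmetric matrix $Q_*$ satisfies (3) with the usual mean subtraction. Its entries are close to $1/d$, so they lie in $(0,1)$. Its largest eigenvalue is $1$, with a positive unit eigenvector $\pi$.

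**Step 3: a graph.** For GIN, set $p_{rs}=(Q_*)_{rs}$. For GCN, set $p_{rs}=\pi_r(Q_*)_{rs}\pi_s$, so that $\sum_sp_{rs}=\pi_r^2$. Take $d$ blocks of $t$ nodes each. Join each pair of distinct nodes, lying in blocks $r$ and $s$, independently with probability $p_{rs}$. Let $U=I_d\otimes\mathbf 1_t/\sqrt t$, which is an isometry from $\mathbb R^d$ into $\mathbb R^{dt}$.

In the expansion of $\mathbb E\,\mathrm{tr}(A-\mathbb EA)^4$, closed walks on four distinct nodes contribute zero, so the expectation is $O(t^3)$. Also, $\mathbb EA$ differs from $tUpU^\top$ by a bounded diagonal matrix. Therefore
$$\|A/t-UpU^\top\|\to0$$
in probability as $t\to\infty$. By Hoeffding's inequality and a union bound, $\hat d_i/t\to\sum_sp_{rs}$ in probability, uniformly over the nodes $i$ of block $r$. With probability tending to one, every two nodes have a common neighbor, so the graph is connected.

It follows that $\|Q-UQ_*U^\top\|\to0$ in probability, where $Q=Q_{\rm GIN}/t$ or $Q=Q_{\rm GCN}$, respectively. The factor $1/t$ does not affect (3).

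Finally, $U$ maps the normalized all-ones vector to the normalized all-ones vector. So $U^\top N=NU^\top$, with each $N$ taken in the appropriate dimension. Writing $P_*$ and $M_*$ for the products built from $Q_*$, we obtain
$$\|P-UP_*U^\top\|\to0,\qquad\|M-UM_*U^\top\|\to0$$
in probability. The first $d$ singular values of $P$ and $M$ therefore converge to those of $P_*$ and $M_*$. The strict inequalities (3) hold with probability tending to one, so a graph with the required properties exists. ∎
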